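# One Random Client Suffices: A Short Convergence Proof for X-FED

Claude

*Autonomous unpublished manuscript*

## Abstract

X-FED (Liu, Zhou, Fang and Tong, 2026) trains early-exit networks with a shared backbone and personalized exits, and mixes the last exits across clients. Its convergence proof rests on an imported descent inequality and five further lemmas. We give a self-contained proof that follows one random client at one random local step. A round then becomes a biased gradient step, and a single displacement bound controls all errors.

The printed theorem needs one correction: a factor $1/n$ in one constant must be deleted, as we show by a counterexample. We prove the corrected theorem with all other constants as printed, for every step size and every number of local steps. We also make its heterogeneity term explicit.

## 1 Introduction

Personalized federated learning (PFL) often divides a model into a *shared* backbone and *personal* classifiers. X-FED [1] applies this design to networks with several exits. It also replaces each participant's last exit by a weighted average of the participants' last exits. Theorem 1 of [1] states that the method approaches stationarity up to a heterogeneity term.

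The proof in [1] divides the change of the objective into four parts, each with its own lemma. The two parts that involve mixing are divided again, giving ten terms in all. Several of these compare the trajectories of different clients.

Does mixing need an analysis of its own? We show that it does not. For an individual client, mixing is one extra displacement, and the heterogeneity parameter of [1] bounds its squared length directly. No other client's trajectory is needed.

This paper makes two contributions.

- We prove the convergence theorem from one elementary lemma, used twice. No external result is invoked.
- We determine how the statement must be read. The printed factor $1/n$ makes it false, and the constant in its $O(\delta_i)$ must grow like the inverse step size, as ours does.

## 2 Related Work

**Partial Model Personalization.** Pillutla et al. [2] analyze shared and personal parameters under the smoothness condition used here. Chen et al. [3] obtain sharper rates. Neither work needs bounded gradients, but neither mixes personal parameters. For X-FED, we know of no analysis other than [1], which builds on [2].

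**Biased Gradient Methods.** Our tools are standard. The random round comes from Ghadimi and Lan [4]. Absorbing a bias into the squared gradient norm follows the usual analysis of biased SGD, as in Ajalloeian and Stich [5]. A federated round is treated as one approximate gradient step in, for example, [6] and [3, Lemma 3.2]. Bounding drift by second moments is familiar from [7, 8] and also appears in [1].

What we add is the arrangement: the mixing step goes into the bias, and one random client represents both parameter blocks.

## 3 Problem Statement

**X-FED.** Client $i\in\{1,\dots,n\}$ has exits $h_i=(h_{i1},\dots,h_{im})$ and a differentiable loss $F_i(\phi,h_i)$, where $\phi$ is the backbone. The objective is $F=\sum_i p_iF_i$ for a probability vector $p$. Round $t\in\{1,\dots,T\}$ starts from $(\phi^t,h^t)$ and follows Algorithm 1 of [1].

1. The server samples a set $\mathbb C$ of clients.
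2. Each $i\in\mathbb C$ replaces its last exit by a convex combination $\sum_{j\in\mathbb C}k^i_jh^t_{jm}$. Let $d_i$ be the resulting change in $h_i$.
3. From $(\phi^t,h_i^t+d_i)$, it takes $E$ stochastic gradient steps of size $\eta$ with fresh samples, reaching $(\phi_i^+,h_i^{t+1})$. Unsampled clients keep their exits.
4. The server forms the normalized FedAvg average $\phi^{t+1}=\sum_{i\in\mathbb C}(p_i/s)\,\phi_i^+$.

Here $s$ is the sampling rate: given the past, $\Pr(i\in\mathbb C)=s$, and always $\sum_{i\in\mathbb C}p_i=s$. This includes uniform sampling with $p_i=1/n$, the weights used in the descent inequality of [1]. It also includes full participation with arbitrary weights.

X-FED chooses $k^i$ to maximize

$$
\sum_j k_j\cos(h^t_{jm},h^t_{im})-\mu\sum_j(k_j-1/n)^2 \tag{1}
$$

over the simplex. Our proof allows any convex weights.

**Convergence.** Let $\Delta F_0=F(\phi^1,h^1)-\inf F$ be the initial gap. The stationarity measure and the heterogeneity of [1] are

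$$
X=\frac1T\sum_{t=1}^T\mathbb E\Big[\|\nabla_\phi F(\phi^t,h^t)\|^2+s\sum_i p_i\|\nabla_hF_i(\phi^t,h_i^t)\|^2\Big],
$$

$$
\delta_i^t=\frac1\eta\sum_{j\in\mathbb C}k_j^i\|h_{jm}^t-h_{im}^t\|^2,
\qquad
\delta=\frac1T\sum_{t=1}^T\mathbb E\sum_{i\in\mathbb C}\frac{p_i}{s}\,\delta_i^t .
$$

The statement in [1] leaves the index $i$ free. We average over it, as the descent inequality there does. Any uniform bound on the $\delta_i^t$ also bounds $\delta$.

**Theorem 1 (Convergence of X-FED).** *Let Assumptions 1–3 below hold, and put $M_\bullet=G_\bullet^2+\sigma_\bullet^2$ for $\bullet\in\{\phi,h\}$. For all $\eta>0$ and $E,T\ge1$,*

$$
X\le\frac{2\Delta F_0}{E\eta T}+\eta\Phi_1+\eta^2\Phi_2+C\delta,
$$

*where*

$$
\begin{aligned}
\Phi_1&=\tfrac12L_\phi(1+\chi^2)E^2M_\phi+2sL_h(1+\chi^2)\big(4(E-1)^2+E^2\big)M_h,\\
\Phi_2&=\tfrac13E^3\big(L_\phi^2M_\phi+\chi^2L_\phi L_hM_h\big)+sE^3\big(\chi^2L_\phi L_hM_\phi+L_h^2M_h\big).
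\end{aligned}
$$

*The constant $C$, given in Section 4.4, does not depend on $T$, $n$ or the mixing weights.*

In [1], the second summand of $\Phi_1$ is divided by $n$. Proposition 1 refutes that version.

**Assumptions.** These are the assumptions of [1]. They hold for every client and parameter value.

**Assumption 1 (Smoothness).** For some $L_\phi,L_h,\chi>0$, the gradient $\nabla_\phi F_i$ is $L_\phi$-Lipschitz in $\phi$, and $\nabla_hF_i$ is $L_h$-Lipschitz in $h_i$. Each is $\chi\sqrt{L_\phi L_h}$-Lipschitz in the other block.

**Assumption 2 (Unbiasedness).** The stochastic gradient has mean $\nabla F_i$.

**Assumption 3 (Bounded moments).** In each block, the stochastic gradient has variance at most $\sigma_\bullet^2$, and $\|\nabla_\bullet F_i\|\le G_\bullet$.

**Scope.** As in the analysis of [1], each $F_i$ is one fixed function. Neither proof accounts for changes of the loss as students are added or teachers are updated.

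## 4 Method

### 4.1 Overview

**Principles.** Draw a round $t$ uniformly from $\{1,\dots,T\}$ and a step $\tau$ uniformly from $\{0,\dots,E-1\}$, independently of each other and of the run. Then draw a client $I$ from that round's set $\mathbb C$, choosing $i$ with probability $p_i/s$. From now on, $\mathbb E$ includes these draws. They have two properties.

- **(a)** Given the run and $t$, any sum $\sum_{i\in\mathbb C}p_iZ_i$ equals $s$ times the mean of $Z_I$.
- **(b)** Given $t$ and the history before that round, $I$ has law $p$.

Put

$$
\gamma=\eta E,\qquad g_\phi=\nabla_\phi F(\phi^t,h^t),\qquad g_h=\nabla_hF_I(\phi^t,h_I^t),\qquad g=(g_\phi,\sqrt s\,g_h).
$$

By (b), $X=\mathbb E\|g\|^2$, which is finite by Assumption 3.

**Workflow.** Write $(\phi^t+u_e,\;h_I^t+v_e)$ for the state of client $I$ after $e$ local steps. We bound this displacement once. We then use the bound at $e=E$ for the Taylor remainder and at $e=\tau$ for the bias.

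**Lemma 1 (Displacement).** *For $0\le e\le E$,*

$$
\mathbb E\|d_I\|^2\le\eta\delta,\qquad
\mathbb E\|u_e\|^2\le\eta^2e^2M_\phi,\qquad
\mathbb E\|v_e\|^2\le2\eta^2e^2M_h+2\eta\delta .
$$

*Proof.* By convexity, $\|d_i\|^2=\|\sum_jk_j^i(h^t_{jm}-h^t_{im})\|^2\le\eta\delta_i^t$. Each of $u_e$ and $v_e-d_I$ is $-\eta$ times a sum of $e$ stochastic gradients with second moments at most $M_\bullet$. By Cauchy–Schwarz, its second moment is at most $\eta^2e^2M_\bullet$. Finally, $\|v_e\|^2\le2\|v_e-d_I\|^2+2\|d_I\|^2$. ∎

### 4.2 One Round as a Biased Step

Integrating $\nabla F_i$ along a segment and using Assumption 1 gives

$$
\begin{aligned}
&F_i(\phi+u,h_i+v)-F_i(\phi,h_i)-\langle\nabla F_i(\phi,h_i),(u,v)\rangle\\
&\qquad\le\tfrac12L_\phi\|u\|^2+\chi\sqrt{L_\phi L_h}\,\|u\|\|v\|+\tfrac12L_h\|v\|^2\\
&\qquad\le\tfrac12(1+\chi^2)L_\phi\|u\|^2+L_h\|v\|^2 .
\end{aligned}
$$

Apply this to the update of round $t$, sum with weights $p_i$, and take expectations. The values of $F$ telescope because $t$ is uniform. By (a), the exit terms become $s$ times those of client $I$. Also $\phi^{t+1}-\phi^t$ is the mean of $u_E$ over $I$, so its second moment is at most that of $u_E$. Lemma 1 at $e=E$ therefore gives

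$$
-\frac{\Delta F_0}{T}\le\mathbb E\langle g_\phi,u_E\rangle+s\,\mathbb E\langle g_h,v_E\rangle+\gamma^2\Psi+2sL_h\eta\delta, \tag{2}
$$

where $\Psi=\tfrac12(1+\chi^2)L_\phi M_\phi+2sL_hM_h$.

To evaluate the inner products, let

$$
(r_\phi,r_h)=\nabla F_I(\phi^t+u_\tau,h_I^t+v_\tau)-\nabla F_I(\phi^t,h_I^t).
$$

Neither $I$ nor $g$ depends on the data samples of round $t$. By Assumption 2, we may thus replace each stochastic gradient in these inner products by the true gradient at the same point. The sum over local steps is $E$ times the mean over $\tau$. Hence

$$
\mathbb E\langle g_\phi,u_E\rangle=-\gamma\,\mathbb E\langle g_\phi,\,g_\phi+r_\phi\rangle,
\qquad
\mathbb E\langle g_h,v_E\rangle=-\gamma\,\mathbb E\langle g_h,\,g_h+r_h-d_I/\gamma\rangle .
$$

The first identity also uses (b), by which $\nabla_\phi F_I(\phi^t,h_I^t)$ has conditional mean $g_\phi$.

Define the bias $b=\big(r_\phi,\ \sqrt s\,(r_h-d_I/\gamma)\big)$. Dividing (2) by $\gamma$ now yields

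$$
X\le\frac{\Delta F_0}{\gamma T}+\gamma\Psi+\frac{2sL_h}{E}\,\delta-\mathbb E\langle g,b\rangle . \tag{3}
$$

### 4.3 Size of the Bias

By Assumption 1 and Cauchy–Schwarz,

$$
\|b\|^2\le(2L_\phi^2+3s\chi^2L_\phi L_h)\|u_\tau\|^2+(2\chi^2L_\phi L_h+3sL_h^2)\|v_\tau\|^2+\frac{3s}{\gamma^2}\|d_I\|^2 .
$$

Apply Lemma 1 at $e=\tau$. The coefficient of $\eta^2\,\mathbb E[\tau^2]$ is

$$
(2L_\phi^2+3s\chi^2L_\phi L_h)M_\phi+(4\chi^2L_\phi L_h+6sL_h^2)M_h,
$$

which is at most $12\Phi_2/E^3$ term by term. Since $\mathbb E[\tau^2]=(E-1)(2E-1)/6$, we obtain

$$
\mathbb E\|b\|^2\le\rho\,\eta^2\Phi_2+K\delta, \tag{4}
$$

where

$$
\rho=\frac{2(E-1)(2E-1)}{E^3},\qquad K=\frac{3s}{\eta E^2}+\eta\,(4\chi^2L_\phi L_h+6sL_h^2).
$$

Here $\rho\le1$, because $E^3(1-\rho)=E(E-2)^2+2(E-1)\ge0$.

### 4.4 Putting It Together

*Proof of Theorem 1.* For $1<\kappa\le2$, Young's inequality gives

$$
-\langle g,b\rangle\le\Big(1-\frac1\kappa\Big)\|g\|^2+\frac{\kappa}{4(\kappa-1)}\|b\|^2 .
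$$

Inserting this and (4) into (3), we get

$$
X\le\frac{2\Delta F_0}{E\eta T}+\eta\,\kappa E\Psi+\frac{\kappa^2\rho}{4(\kappa-1)}\,\eta^2\Phi_2+C\delta,
\qquad
C=\frac{4sL_h}{E}+\frac{\kappa^2K}{4(\kappa-1)} .
$$

By inspection, $E^2\Psi\le\Phi_1$, with strict inequality if $M_h>0$.

- If $E\ge2$, take $\kappa=2$. Then $\kappa E\Psi\le\Phi_1$, and the coefficient of $\eta^2\Phi_2$ is $\rho\le1$.
- If $E=1$ and $M_h>0$, take $\kappa=\min\{2,\Phi_1/\Psi\}$. Then $\kappa\Psi\le\Phi_1$ and $\rho=0$.

In the degenerate case $E=1$, $M_h=0$, the losses do not depend on the exits. Then $g_h=0$ and $r_\phi=0$, so (3) itself gives the claim with $C=2sL_h$. ∎

## 5 Case Study

The proof is now complete. This section explains, through examples verified in the Appendix, why Theorem 1 is stated as it is. All examples satisfy Assumptions 1–3 and use the weights (1).

### 5.1 Necessity of the Correction

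The bound on $B_2$ in [1] adds $sn$ terms of weight $1/n$ and records the total weight as $s/n$. It should be $s$, and no other argument can recover the extra factor.

**Proposition 1.** *Theorem 1 is false if the second summand of $\Phi_1$ is divided by $n$, even when every $\delta_i^t$ is zero.*

### 5.2 Impact of Mixing

For $E\ge2$ and small $\eta$, the leading term of our $C$ is $3s/(\eta E^2)$. At $s=1$, this is optimal up to a factor of six.

**Proposition 2.** *For $s=1$ and fixed $E$, there is a problem on which any valid constant satisfies $C\ge(1-o(1))/(2\eta E^2)$ as $\eta\to0$.*

### 5.3 Impact of the Conventions

Algorithm 1 of [1] mixes before local training, whereas its appendix mixes afterwards. Our proof covers both orders, provided $\delta_i^t$ is computed from the exits actually being mixed. Indeed, moving $d_I$ to the end of the round changes neither Lemma 1 nor (2)–(4). Neither this proviso nor the condition $\sum_{i\in\mathbb C}p_i=s$ can simply be dropped.

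**Proposition 3.** *Theorem 1 fails for every $C$ in each of these variants:*

1. *Exits are mixed after training, but $\delta_i^t$ is computed before training.*
2. *The weights $p_i$ are arbitrary, with uniform sampling and normalized FedAvg aggregation.*

## 6 Conclusion

Seen from one random client, a round of X-FED is a biased gradient step. One displacement bound controls both its bias and its Taylor remainder. This proves the theorem of [1], with the erroneous factor $1/n$ removed and the heterogeneity constant made explicit. The argument uses only the mean squared length of the mixing step, so it applies unchanged to other rules for exchanging personal parameters.

## A Appendix

Let $f(z)=z^2/2$ for $|z|\le1$ and $f(z)=|z|-1/2$ otherwise. Then $|f'|\le1$ and $f'$ is $1$-Lipschitz. All examples use $L_\phi=L_h=\chi=1$.

### A.1 Proof of Proposition 1

Take $n=100$, $\eta=0.1$, $s=E=1$, $p_i=1/n$ and $\mu=1/4$. Initialize the last exit of client $i$ as $(z_i,\mathbf e_i)\in\mathbb R^{1+n}$, where $z_i=0$ and $\mathbf e_i$ is the $i$-th basis vector. Let $F_i=f(z_i)$, and add an independent uniform sign $\xi$ to the gradient in $z_i$. Then $M_\phi=0$, $M_h=2$ and $\Delta F_0=0$.

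As long as all $|z_i|\le1$, distinct last exits have cosine at most $1/2$. At the vertex $k=\mathbf e_i$, the $i$-th partial derivative of (1) then exceeds every other by at least $1-2\mu-1/2=0$. By strict concavity, this vertex is the unique maximizer. So no mixing occurs and $\delta_i^t=0$.

The update is $z_i\leftarrow(1-\eta)z_i-\eta\xi$, which preserves $|z_i|\le1$. For every client, $\mathbb E z_i^2\to\eta/(2-\eta)$. Thus $X\to1/19>0.052$ as $T\to\infty$.

The printed constants are $\Phi_1=8/n$ and $\Phi_2=8/3$. They give the bound $0.008+0.08/3<0.035$ for all $T$, a contradiction. ∎

### A.2 Proof of Proposition 2

Take two equally weighted clients with scalar last exits, exact gradients, and losses $f(z_1-3)$ and $f(z_2-1)$. For $\eta<1$, put $a=1-(1-\eta)^E\le\eta E$ and start at $(z_1,z_2)=(2+a,2-a)$.

All cosines equal $1$, so (1) gives uniform weights. Mixing sends both exits to $2$, and $E$ gradient steps return them to $2\pm a$. Hence, for every $T$,

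$$
X=(1-a)^2,\qquad \delta=2a^2/\eta\le2\eta E^2 .
$$

Letting $T\to\infty$ in the bound gives $(1-a)^2\le O(\eta)+2\eta E^2C$, and the claim follows. ∎

### A.3 Proof of Proposition 3

For the first variant, use the problem of A.2 and start at $(2,2)$. Training moves the exits to $2\pm a$, and mixing returns them to $2$. So $\delta=0$ and $X=1$, while the bound tends to zero as $T\to\infty$ and then $\eta\to0$.

For the second, take $F_1=\sin\phi=-F_2$, $p=(3/4,1/4)$, exact gradients, $E=1$ and $\phi^1=0$. Sample one client per round, so that $\delta=0$. Then $\phi^t$ is a martingale with increments of size at most $\eta$. With $T=\lceil\eta^{-3/2}\rceil$, we have $\mathbb E(\phi^t)^2\le\sqrt\eta$ for all $t\le T$. Since $\nabla_\phi F=\frac12\cos\phi$, it follows that $X\ge(1-\sqrt\eta)/4$. The bound, however, tends to zero with $\eta$. ∎
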